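# The Common-Neighbors Metric Has an Exact Noise Limit & Can Be Refined to a Near-Optimal Edge Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks mix local edges with random ones, and the *common-neighbors* (CN) metric is a standard tool for telling them apart. For a random geometric graph overlaid with an Erdős–Rényi graph, Cohen, Fischbeck, Friedrich, and Krejca showed that the two edge types have different expected CN scores. This does not say how many edges are misclassified.

We determine this number for $n$ vertices, base degree $k=\omega(\ln n)$, and overlay probability $p\in[n^{-2},1/2]$. For sparse overlays, the errors of the CN metric are a vanishing fraction of the base edges up to $0.391\ldots\sqrt{n/\ln n}$ overlay edges per base edge, and not beyond. We give the full limiting error curve and, for low noise, the number of errors with its leading constant. We then prove that every classifier makes $\Omega(np)$ errors in expectation, and we refine the CN metric to a classifier that makes $O(np\ln(1/p))$. In particular, for constant $p$, the optimal error is $\Theta(n)$, regardless of the base degree.

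**Keywords:** Noise · Edge classification · Random geometric graphs.

## 1 Introduction

Edges in real-world networks have different origins. Some join similar vertices and make the network *local*, while others arise by chance. Separating the two is the task of *edge outlier detection* [16]. Many methods for it build on the *common-neighbors* (CN) metric, whose success is usually explained by its relation to distance in a latent space [13].

The basic model for this task is a random geometric graph with Erdős–Rényi noise. Parthasarathy, Sivakoff, Tian, and Wang [12] filter its edges by the Jaccard index and recover the shortest-path metric within a factor of 2. Kahle, Tian, and Wang [10] filter by local cliques, tolerate much more noise, and obtain a factor of 3. These guarantees concern long noise edges and allow short ones to remain. Cohen, Fischbeck, Friedrich, and Krejca [4] consider all edges. Their main theorems give the expected CN scores of base and of overlay edges, which, for sparse noise, differ by the order of the base degree. Their experiments show good separation with five overlay edges per base edge.

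Related recovery problems have been studied for geometric block models [7] and for one-dimensional small-world graphs [3, 6, 11]. Another line of work estimates latent distances. Without noise edges, Dani, Díaz, Hayes, and Moore [5] estimate distances near the connection radius with relative error $O(\sqrt{\ln(n)/k})$, where $k$ is the average degree. Huang, Jiradilok, and Mossel [8] treat edge probabilities that are locally bi-Lipschitz in the distance. To the best of our knowledge, neither the number of errors of the CN metric nor that of an optimal classifier has been determined for the model of [4].

**Contribution.** We strengthen the main theorems of [4] from a gap between expectations to the exact asymptotic error of the CN metric. We also determine the error of the best classifier up to a factor of $O(\ln(1/p))$.

**Setting.** The *base graph* is a random geometric graph on the two-dimensional torus with $n$ vertices and average degree about $k$. The *overlay graph* contains each pair with probability $p$. A classifier sees only their union and has to name the base edges.

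**Methodology.** The CN metric has two sources of error: edges whose length is close to the radius, and long edges whose score is large by chance. We quantify both. For the refined classifier, we turn common neighborhoods into rough local coordinates and correct them repeatedly with fresh vertices. Fresh vertices, reference clusters, and thin rings are also used in [8], and Janssen and Smith [9] exploit sharp neighborhood boundaries iteratively in one dimension. Our main tool is that the corrections contract every error except a rigid motion.

**Results.** We obtain the limiting relative error of the CN metric at every noise level (Theorem 1). For low noise, its error is $\Theta(np\sqrt{(k+np^2)\ln(1/p)})$, and we give the constant (Theorem 2). No classifier has error below $(n-1)p/11$ (Theorem 3). Our refined classifier has error $O(np\ln(1/p))$, even at noise levels where the CN metric fails completely (Theorem 4). For comparison, a filter that keeps the overlay edges shorter than twice the radius makes $\Omega(npk)$ errors.

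## 2 Preliminaries

We consider undirected, simple graphs $G=(V,E)$ with $|V|=n\ge2$, and we write $\Gamma(v)$ for the neighborhood of $v$. Asymptotics refer to $n\to\infty$, and $a\sim b$ means $a/b\to1$. The letters $c,C$ denote positive constants that may change between occurrences. We let $a_+=\max\{a,0\}$. The standard normal distribution has density $\varphi$ and upper tail $Q$.

### 2.1 Setting

A *mixed graph* has edge set $E=E_b\cup E_o$, with base edges $E_b$ and overlay edges $E_o$. A *classifier* receives $G$ and the model parameters and returns a set $\hat E\subseteq E$. Its *error* is $\mathbb E|\hat E\,\triangle\,E_b|$.

The *CN score* of $\{u,v\}$ is $|\Gamma(u)\cap\Gamma(v)|$. Let $\mathrm{err}_t$ be the error of returning the edges with score at least $t$, and let $\mathrm{err}_{\rm CN}=\min_t\mathrm{err}_t$.

### 2.2 Random-Graph Model

**Base and Overlay Graph.** The vertices have independent uniform positions $x_v$ on the unit torus. The base edges are the pairs at distance at most $r\in(0,1/4]$. Independently, each pair is an overlay edge with probability $p$. From now on, *we measure lengths in units of $r$*. Thus, the connection radius is 1, and a vertex lies in a region of area $a$ with probability $ar^2$.

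**Parameters.** We set
$$k=n\pi r^2,\qquad m=\mathbb E|E_b|=\binom n2\pi r^2,\qquad f=\frac{np}{k},\qquad \nu=\frac{\sqrt{1-p^2}}{(1-p)^2}\,f\sqrt{\frac{\ln n}{n}}.$$
Here, $f$ is the *overlay edge factor* of [4], and we call $\nu$ the *noise level*.

**Shared Area.** Let $\pi\alpha(s)$ be the area shared by two unit disks at distance $s$. Then $\alpha(0)=1$, $\alpha'(s)=-\sqrt{4-s^2}/\pi$ on $[0,2]$, and $\alpha(s)=0$ for $s\ge2$. In particular, $\alpha(1)=2/3-\sqrt3/(2\pi)=0.391\ldots$

## 3 Theoretical Results

We first describe the distribution of a CN score. Then we turn to the error of the CN metric and to that of arbitrary classifiers. All proofs are in Appendix A.

### 3.1 The Distribution of the CN Score

**Lemma 1.** *Given that $u$ and $v$ have distance $s$, their CN score is independent of whether $\{u,v\}\in E_o$. It is distributed as a binomial variable $X_s$ with $n-2$ trials and success probability*
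$$\theta(s)=p^2+\pi r^2\big(2p(1-p)+(1-p)^2\alpha(s)\big).$$
*Consequently,*
$$\frac{\mathrm{err}_t}{m}=\int_0^1 2s\Pr[X_s<t]\,ds+p\int_1^2 2s\Pr[X_s\ge t]\,ds+f(1-4\pi r^2)\Pr[X_2\ge t].\tag{1}$$

Averaging $\mathbb E X_s$ over $s\le1$ and over $s>1$ gives Theorems 1 and 2 of [4].

### 3.2 The Error of the CN Metric

The first theorem shows how much noise the metric tolerates.

**Theorem 1.** *Let $k=\omega(\ln n)$, $p\le1/2$, and $\nu\to\nu^*\in[0,\infty]$. Then*
$$\frac{\mathrm{err}_{\rm CN}}{m}\to\begin{cases}0&\text{if }\nu^*\le\alpha(1),\\ 1-\big(\alpha^{-1}(\nu^*)\big)^2&\text{if }\alpha(1)<\nu^*<1,\\ 1&\text{if }\nu^*\ge1.\end{cases}$$

For $p=o(1)$, the relative error thus vanishes up to $f\sim\alpha(1)\sqrt{n/\ln n}$. From $f\sim\sqrt{n/\ln n}$ on, no threshold is asymptotically better than returning the empty set. The next theorem gives the exact rate for low noise.

**Theorem 2.** *Let $k=\omega(\ln n)$, $p\in[n^{-2},1/2]$, and $\nu\to0$. Let $\sigma^2=\operatorname{Var}X_1$, and define $z_p$ by $Q(z_p)=p/(1+p)$. Then*
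$$\mathrm{err}_{\rm CN}\sim\frac{\pi}{\sqrt3}\cdot\frac{1+p}{(1-p)^2}\,\varphi(z_p)\,n\sigma=\Theta\Big(np\sqrt{(k+np^2)\ln(1/p)}\Big).$$

### 3.3 The Error of Arbitrary Classifiers

Some errors are unavoidable, since an overlay edge may be barely longer than the radius.

**Theorem 3.** *Let $k\ge1$ and $p\in[0,1]$. Every classifier has error at least $(n-1)p/11$.*

Our main result nearly matches this bound.

**Theorem 4.** *There is a constant $C$ such that, for $r\le1/8$, $k\ge C\ln n$, and $p\in[n^{-2},1/2]$, the classifier of Section 4 has error at most*
$$C\,np\ln(1/p).$$
*It runs in polynomial time if $\nu\le1/C$, and in time $n^{O(\log_{1/p}n)}$ in general.*

Hence, the running time is polynomial whenever $p\le n^{-\Omega(1)}$ and is always at most quasi-polynomial. For constant $p$, the optimal error is $\Theta(n)$. In the range of Theorem 2 (with $r\le1/8$), the refinement improves on the CN metric by a factor of $\Omega(\sqrt{(k+np^2)/\ln(1/p)})$, which diverges.

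As an example, let $f$ be constant, as in the experiments of [4], and let $\ln n\ll k\ll n$. Out of $\Theta(nk)$ edges, the CN metric misclassifies $\Theta(k^{3/2}\sqrt{\ln(n/k)})$. The optimum lies between $\Omega(k)$ and $O(k\ln(n/k))$.

## 4 The Refined Classifier

We treat each pair $\{u,v\}$ separately and decide its label without looking at whether it is an edge. The classifier returns the edges labeled *base*. The constants $\ell,\Lambda,C_2$ and $\delta_0\le0.01$ are fixed in the appendix.

### 4.1 Rough Coordinates

Fix a set $B_0\subseteq V\setminus\{u,v\}$ of size $\lfloor n/2\rfloor$. Let $D$ be the closed disk of radius $1.8$ around $u$. Common neighborhoods in $B_0$ locate the vertices in $D$ up to a small constant.

**Lemma 2.** *For every $\delta_0\in(0,0.01]$, there is a $C$ such that the following holds under the assumptions, and within the time bounds, of Theorem 4. One can compute a point $y_0(w)\in\mathbb R^2$ for each $w\notin B_0$, by a common rule that uses only $G[B_0\cup\{u\}]$ and the edges between $w$ and $B_0$. There are Cartesian coordinates with origin $x_u$, determined by $G[B_0\cup\{u\}]$ and the positions of its vertices, such that, with probability at least $1-n^{-5}$, all $w\notin B_0$ satisfy*
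$$|y_0(w)-x_w|\le\delta_0\ \text{ if }x_w\in D,\qquad |y_0(w)|\ge1.75\ \text{ otherwise}.\tag{2}$$

### 4.2 Correcting the Coordinates

Let $b(t)=(1-t^2)_+^3$ and $\chi(y)=b(|y|/1.6)$. For $\xi\ne0$, let $P_\xi$ be the orthogonal projection onto $\mathbb R\xi$. For a *width* $\Delta\in(0,0.1]$, define
$$K(y,y')=\chi(y')\,b\Big(\frac{|y'-y|-1}{\Delta}\Big)\frac{y'-y}{|y'-y|},\qquad K(y,y)=0,$$
$$\lambda_\Delta(d\xi)=\frac1\Delta\, b'\Big(\frac{|\xi|-1}{\Delta}\Big)\mathbf 1\{|\xi|\le1\}\,d\xi,\qquad M_\Delta(y)=\int\chi(y+\xi)P_\xi\,\lambda_\Delta(d\xi).$$

**Steps.** Each vertex $w\notin B_0$ holds an estimate $y(w)$, initially $y_0(w)$. A *step* uses up a *batch* $B$ of vertices, whose *density* is $\beta=|B|r^2$. Batches are fixed in advance, are pairwise disjoint, and avoid $B_0\cup\{u,v\}$. Every remaining vertex $w$ with $|y(w)|\le2$ computes
$$S=\frac1\beta\sum_{w'\in B}\frac{\mathbf 1\{w'\in\Gamma(w)\}-p}{1-p}K\big(y(w),y(w')\big)-\int_{|\xi|\le1}K\big(y(w),y(w)+\xi\big)\,d\xi.$$
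It then moves its estimate by $M_\Delta(y(w))^{-1}S$, shortened to length $\Delta$ if it is longer. The vector $S$ compares the observed neighbors near the predicted boundary of the neighborhood with their predicted number.

**Phases.** A *phase at scale $\delta$* consists of $\ell$ steps of width $\Lambda\delta$. Let $\delta_i=2^{-i}\delta_0$. For $i=0,\dots,I-1$, we run a phase at scale $\delta_i$ with batches of size $\lceil\beta_i/r^2\rceil$, where
$$\beta_i=C_2\big(\ln(1/p)+I-i\big)/\delta_i.$$
Summing over $i$, this uses at most $C_3\,2^I n\ln(1/p)/k$ vertices, for a constant $C_3$. We take the largest $I$ for which this bound is at most $n/4$. Since $k\ge C\ln n$ and $p\ge n^{-2}$, we have $I\ge0$ for large $C$, and
$$\delta_I=\Theta\big(\ln(1/p)/k\big).\tag{3}$$

**Decision.** We label $\{u,v\}$ as base if and only if $|y(u)-y(v)|\le1+3\delta_I$ at the end.

## 5 Conclusion

The CN metric tolerates an overlay edge factor of order $\sqrt{n/\ln n}$, but its error grows with the base degree. The refined classifier removes this dependence and is optimal up to a constant factor for constant $p$. For $p=o(1)$, a factor of order $\ln(1/p)$ remains between our bounds. It would also be interesting to treat constant base degrees and hyperbolic random graphs, for which our upper bounds do not apply.

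## A Omitted Proofs and Additional Details

We use three standard facts.

- **Bernstein's inequality.** A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance $\sigma^2$, has absolute value at least $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2at/3))$.
- **Kolmogorov's exponential bounds** [15, Section 5.2]. Let $X$ be binomial with variance $\sigma^2$, and let $x\to\infty$ with $x=o(\sigma)$. Then $\Pr[X\ge\mathbb EX+x\sigma]$ and $\Pr[X<\mathbb EX-x\sigma]$ are both $\exp(-(1+o(1))x^2/2)$.
- **Fourier decay** [14, Chapter VIII]. The Fourier transform of a smooth density on the unit circle is $O((1+|t|)^{-1/2})$.

### Additional Lemmas

The three lemmas of this part analyze Section 4.2.

**The averaging operator.** Let $D'$ be the open disk of radius $1.6$ around the origin, on which $\chi>0$. Let $\lambda_0$ be arc length on the unit circle, and define $M_0$ accordingly. Each $\lambda_\Delta$ is a convex combination of arc-length measures on circles with radii in $[1-\Delta,1]$.

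For $|y|\le2$, each such circle around $y$ has an arc of length $0.8$ within distance $1.5$ of the origin. Hence, $M_\Delta(y)^{-1}$ is uniformly bounded for $|y|\le2$. Moreover, $M_\Delta$ is uniformly Lipschitz, and $M_\Delta\to M_0$ uniformly as $\Delta\to0$. For a field $F\colon D'\to\mathbb R^2$, extended by zero, and $|y|\le2$, let
$$T_\Delta F(y)=M_\Delta(y)^{-1}\int\chi(y+\xi)P_\xi F(y+\xi)\,\lambda_\Delta(d\xi).$$
Let $\bar\lambda_\Delta$ be $\lambda_\Delta$ normalized to mass 1. There is an absolute constant $C_0\ge1$ with
$$|T_\Delta F(y)|\le C_0\int\chi(y+\xi)|F(y+\xi)|\,\bar\lambda_\Delta(d\xi).\tag{4}$$

Let $J$ be the rotation by $\pi/2$. A field $\rho(y)=aJy+a'$ with $a\in\mathbb R$ and $a'\in\mathbb R^2$ is called *rigid*. Since $P_\xi J\xi=0$, we have $T_\Delta\rho=\rho$. The middle part of the next proof is an infinitesimal version of the rigidity of unit distances [2].

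**Lemma 3.** *There are constants $\ell\in\mathbb N$ and $\Delta_0,C>0$ with the following property. For every $\Delta\in(0,\Delta_0]$ and every measurable field $F$ with $|F|\le1$, there is a rigid field $\rho$, with coefficients bounded by $C$, such that $|T_\Delta^\ell F(y)-\rho(y)|\le1/8$ for all $|y|\le2$.*

*Proof.* Let $\mathcal H$ be the Hilbert space of fields on $D'$ with $\langle F,F'\rangle=\int\chi\,F\cdot M_0F'$. Its norm is equivalent to $\|\sqrt\chi F\|_2$.

**We first study the spectrum.** Under $F\mapsto\sqrt\chi F$, the operator $T_\Delta$ becomes multiplication by $\sqrt\chi$, followed by convolution with $P_\xi\lambda_\Delta(d\xi)$, followed by multiplication by $\sqrt\chi M_\Delta^{-1}$. The Fourier transforms of these measures are $O((1+|t|)^{-1/2})$, uniformly in $\Delta$. As $\Delta\to0$, they converge locally uniformly, and hence uniformly. Thus, $\|T_\Delta-T_0\|\to0$ on $\mathcal H$. Further, $T_0$ is compact, since a Fourier multiplier vanishing at infinity, followed by multiplication by a bounded function of compact support, is compact.

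By symmetry of $\lambda_0$, the operator $T_0$ is self-adjoint. For $\epsilon=\pm1$, we have
$$\langle F,F-\epsilon T_0F\rangle=\frac12\iint\chi(y)\chi(y+e)\big((F(y+e)-\epsilon F(y))\cdot e\big)^2\,\lambda_0(de)\,dy.$$
So the spectrum lies in $[-1,1]$, and $T_0F=\epsilon F$ implies
$$(F(y+e)-\epsilon F(y))\cdot e=0\tag{5}$$
for almost all $y$ and unit vectors $e$ with $y,y+e\in D'$.

**Now, we solve eq. (5).** The relation is linear and translation-invariant. Thus, a mollification $\tilde F$ of $F$ at scale below $0.01$ satisfies it everywhere in the disk of radius $1.59$. Consider a rhombus $z,z+e,z+e',z+e+e'$ in this disk, with non-parallel unit vectors $e,e'$. By eq. (5), the vector
$$\tilde F(z+e+e')-\epsilon\tilde F(z+e)-\epsilon\tilde F(z+e')+\tilde F(z)$$
is orthogonal to both $e$ and $e'$, so it is zero. Differentiating with respect to the angles of $e$ and of $e'$ gives $\nabla^2\tilde F(z+e+e')[Je,Je']=0$.

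For $|y|<0.55$, this applies with $z=y-e-e'$ whenever $0<|e+e'|<1$. That is an open set of pairs of directions, so $\nabla^2\tilde F(y)=0$ by bilinearity. Hence, $\tilde F$ is affine on the disk of radius $0.55$.

Apply eq. (5) to the two points $y\pm e/2$ with $|y|<0.05$. For $\epsilon=1$, the linear part of $\tilde F$ is skew-symmetric, so $\tilde F$ is rigid on this disk. For $\epsilon=-1$, it is zero there. Passing to the limit, $F$ agrees almost everywhere on the disk with a rigid field $\rho$, where $\rho=0$ if $\epsilon=-1$.

The field $F-\rho$ also satisfies eq. (5). Every point with $0.5<|y|<1.5$ has an arc of its unit circle in the disk of radius $0.55$. So $F=\rho$ almost everywhere in the disk of radius $1.5$. Repeating this argument gives $F=\rho$ on $D'$.

**Last, we bound the supremum.** Let $\Pi$ be the orthogonal projection onto the rigid fields. By the spectral theorem for compact operators, $\|T_0^i-\Pi\|\le\gamma^i$ for some $\gamma<1$.

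The triple convolution of $\bar\lambda_\Delta$ has Fourier transform $O((1+|t|)^{-3/2})$, so it has a density of uniformly bounded $L^2$-norm. By eq. (4) and Cauchy–Schwarz, $\sup|T_\Delta^3F'|\le C\|F'\|_{\mathcal H}$ for all $F'$. Hence,
$$|T_\Delta^{i+3}F-\Pi F|=|T_\Delta^3(T_\Delta^iF-\Pi F)|\le C\big(\|T_\Delta^i-T_0^i\|+\gamma^i\big).$$
Choose first $i$ large and then $\Delta_0$ small, and take $\ell=i+3$ and $\rho=\Pi F$. ∎

**The repaired process.** Fix $u$ and $v$, and condition on $G[B_0\cup\{u\}]$ and the positions of its vertices. If a vertex $w$ violates eq. (2), replace $y_0(w)$ by $x_w$ if $x_w\in D$, and by $(5,0)$ otherwise. We analyze this *repaired process*, in which eq. (2) always holds.

The pairs $(x_w,y_0(w))$ for $w\notin B_0\cup\{u\}$ are independent and identically distributed. They are also independent of the overlay edges with both ends outside $B_0$. Let $\mathcal L_z$ be the law of $y_0(w)$ given $x_w=z$. We will have $2\ell\Lambda\delta_0\le0.01$, so no estimate moves by more than $0.01$ in total. In particular, vertices outside $D$ always have $\chi(y(w))=0$.

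A *probe* is an imaginary vertex with a fixed position $x\in D$, a fixed initial estimate $y_0$ with $|y_0-x|\le\delta_0$, and its own independent overlay edges. It is updated like any other vertex and belongs to no batch.

The *history* $\mathcal F$ consists of the positions, initial estimates, and mutual edges of the batch vertices used so far. A *frame* is an $\mathcal F$-measurable rigid motion $\Phi$ with $|\Phi(x)-x|\le0.01$ for $|x|\le3$. The *error* of a probe with current estimate $y$, and the *mean error* at $z\in D$, are
$$H(x,y_0)=y-\Phi(x),\qquad \bar H(z)=\int\mathbb E[H(z,y_0)\mid\mathcal F]\,\mathcal L_z(dy_0).$$
For a field $F$ on $D$, we write $TF(x)=T_\Delta(F\circ\Phi^{-1})(\Phi(x))$.

For a family $X$ of random vectors indexed by probes, or just by their positions, define the *excess over $a$* as
$$\mathrm{ex}_a(X)=\sup_{x,y_0}\ \mathbb E\big[(|X(x,y_0)|-a)_+^2\big]^{1/2}.$$
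It is non-increasing in $a$. By Jensen's inequality, it does not increase under the averaging $X\mapsto\bar X$. The triangle inequality, eq. (4), and the rotation invariance of $\lambda_\Delta$ give
$$\mathrm{ex}_{a+a'}(X+X')\le\mathrm{ex}_a(X)+\mathrm{ex}_{a'}(X'),\qquad \mathrm{ex}_{C_0a}(TF)\le C_0\,\mathrm{ex}_a(F).\tag{6}$$

The next lemma shows that a step essentially replaces $H$ by $T\bar H$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$, there are $L\ge10$ and $c,C>0$ with the following property. Let $\delta\le L^{-2}$. Let $H$ and $H'$ be the errors, in the same frame, before and after a step of width $\Delta=L\delta$ and density $\beta$. Then*
$$\mathrm{ex}_{\varepsilon\delta}(H'-T\bar H)\le C\big(\mathrm{ex}_\delta(H)+\delta e^{-c\beta\delta}\big).$$

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $L$. Let $N=\mathrm{ex}_\delta(H)$. Fix a probe with position $x$, current estimate $y$, and error $H$. Write $H_z$ for the error of a batch vertex at $z\in D$, and let
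$$R(z)=\mathbb E[(|H_z|-\delta)_+^2\mid\mathcal F],\qquad d(z)=\big||z-x|-1\big|,\qquad W(z)=\frac{\Delta}{(\Delta+d(z))^2}.$$
We have $\mathbb ER(z)\le N^2$ and $\int_DW=O(1)$. By Markov's inequality, the event
$$|H|\le2\delta\quad\text{and}\quad\int_DW(z)R(z)\,dz\le\delta^2\tag{7}$$
fails with probability $O(N^2/\delta^2)$.

Condition on $\mathcal F$ and $y$, and assume eq. (7). The summands of $S$ are now independent and identically distributed. To ease notation, we identify each position $z$ with $\Phi(z)$.

**Near and far vertices.** Let $\mathcal A=\{z\in D: d(z)\le3\Delta\}$. This set has area $O(\Delta)$, and $W\ge1/(16\Delta)$ on it. So eq. (7) and Cauchy–Schwarz give
$$\int_{\mathcal A}\mathbb E|H_z|^2\,dz=O(\Delta\delta^2),\qquad\int_{\mathcal A}|\bar H(z)|\,dz=O(\Delta\delta).\tag{8}$$
As $\lambda_\Delta$ has density $O(1/\Delta)$, it follows that $|T\bar H(x)|=O(\delta)$.

For $z\in D\setminus\mathcal A$, the event $K(y,z+H_z)\ne0$ requires $|H_z|-\delta\ge d(z)-2\Delta\ge(\Delta+d(z))/4$. Therefore,
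$$\int_{D\setminus\mathcal A}\Pr[K(y,z+H_z)\neq0]\,dz\le\frac{16}{\Delta}\int_DWR\le\frac{16\delta}{L}.\tag{9}$$

**The mean of $S$.** For a batch vertex within distance 1 of $x$, the factor $(\mathbf 1\{\cdot\}-p)/(1-p)$ equals 1. For any other, it has mean 0 and is independent of the estimates. Substituting $\xi=z-x$ in the integral in $S$ yields
$$\mathbb ES=\int_{z\in D,\ |z-x|\le1}\mathbb E\big[K(y,z+H_z)-K(y,z+H)\big]\,dz.$$
Points outside $D$ contribute to neither term, because $\chi$ vanishes in both. On $D\setminus\mathcal A$, the second term is zero, and the first contributes $O(\delta/L)$ by eq. (9).

On $\mathcal A$, we expand $K(y,\cdot)$ around $z+H=y+\xi$. Its second derivatives are $O(\Delta^{-2})$ everywhere, so the remainder contributes $O(\delta/L)$ by eq. (8). Its first derivative at $y+\xi$ is
$$\chi(z+H)\,\frac1\Delta\, b'\Big(\frac{|\xi|-1}{\Delta}\Big)P_\xi+O(1),$$
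and it is applied to a vector with mean $\bar H(z)-H$. By eq. (8), dropping the $O(1)$ costs $O(\Delta\delta)$, and replacing $\chi(z+H)$ by $\chi(z)$ costs $O(\delta^2)$. Since $\Delta\le1/L$, we get
$$\mathbb ES=M_\Delta(x)\big(T\bar H(x)-H\big)+O(\delta/L).$$

**The fluctuation of $S$.** As $p\le1/2$, each summand has length at most $1/\beta$. By eq. (9) and the area of $\mathcal A$, the total variance is $O(\Delta/\beta)$. Bernstein's inequality in each coordinate gives
$$\Pr[|S-\mathbb ES|>\delta/L]\le4\exp(-c\beta\delta/L^3).$$
Outside this event, using $M_\Delta(y)=M_\Delta(x)+O(\delta)$, the proposed move is $T\bar H(x)-H+O(\delta/L)$. Its length is $O(\delta)$. For large $L$, it is thus not shortened, and $|H'-T\bar H(x)|\le\varepsilon\delta$.

**Combining the cases.** Fix such an $L$ and drop the conditioning. The last bound fails only on an event $\mathcal B$ of probability at most $C(N^2/\delta^2+e^{-c\beta\delta})$. Since moves have length at most $\Delta$, we always have
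$$|H'-T\bar H(x)|\le(|H|-\delta)_++(|T\bar H(x)|-C_0\delta)_++(1+C_0+L)\delta.$$
By eq. (6), the excess is at most $N+C_0N+(1+C_0+L)\delta\sqrt{\Pr[\mathcal B]}$, which proves the claim. ∎

Together, the two lemmas show that a phase halves the error.

**Lemma 5.** *Let $\ell$ be as in Lemma 3. There are constants $\Lambda,C_1\ge1$ and $c_1>0$ such that the following holds for all sufficiently small $\delta$. Consider a phase at scale $\delta$ with densities at least $\beta$, and let $H$ be the error before it in a frame $\Phi$. There is a rigid motion $\Phi'$, determined by the history, with $|\Phi'(x)-\Phi(x)|\le C_1\delta$ for $|x|\le3$, such that the error $H^*$ after the phase with respect to $\Phi'$ satisfies*
$$\mathrm{ex}_{\delta/2}(H^*)\le C_1\big(\mathrm{ex}_\delta(H)+\delta e^{-c_1\beta\delta}\big).$$

*Proof.* Let $A=C_0^\ell+1$, $a_0=0$, and $a_{i+1}=\varepsilon A+C_0a_i$, with $\varepsilon$ so small that $a_\ell\le1/8$. Take $L$ and $c$ from Lemma 4. Set $\Lambda=LA$, $c_1=c$, and $\tau=\mathrm{ex}_\delta(H)+\delta e^{-c\beta\delta}$. Let $H_i$ be the error in the frame $\Phi$ after $i$ steps. We show by induction that
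$$\mathrm{ex}_{A\delta}(H_i)=O(\tau)\quad\text{and}\quad\mathrm{ex}_{a_i\delta}(\bar H_i-T^i\bar H_0)=O(\tau).\tag{10}$$

This is clear for $i=0$. Assume it for some $i<\ell$. Lemma 4, with $A\delta$ in place of $\delta$, gives $\mathrm{ex}_{\varepsilon A\delta}(H_{i+1}-T\bar H_i)=O(\tau)$. With eq. (6), we get
$$\mathrm{ex}_{a_{i+1}\delta}(H_{i+1}-T^{i+1}\bar H_0)=O(\tau).\tag{11}$$
The field $T^{i+1}\bar H_0$ is determined by the history at the start of the phase. So averaging eq. (11) gives the second part of eq. (10) for $i+1$. The first part follows from eq. (11) and $\mathrm{ex}_{C_0^{i+1}\delta}(T^{i+1}\bar H_0)=O(\tau)$.

Let $F$ be $\bar H_0$ shortened to length at most $\delta$. Then $\mathrm{ex}_0(\bar H_0-F)\le\tau$, so $\mathrm{ex}_0(T^\ell\bar H_0-T^\ell F)=O(\tau)$. For $\Lambda\delta\le\Delta_0$, Lemma 3 gives a rigid field $\rho(y)=aJy+a'$ with $|a|,|a'|=O(\delta)$ and $|T^\ell F-\rho\circ\Phi|\le\delta/8$ on $D$.

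Let $\Phi'$ be $\Phi$, followed by the rotation by the angle $a$ and the translation by $a'$. For $|x|\le3$, we have $|\Phi'(x)-\Phi(x)-\rho(\Phi(x))|=O(\delta^2)$, which is at most $\delta/8$ for small $\delta$. Since $H^*=H_\ell-(\Phi'-\Phi)$, eq. (11) for $i+1=\ell$ and eq. (6) give $\mathrm{ex}_{3\delta/8}(H^*)=O(\tau)$. ∎

### Statements in the Main Paper

*Proof of Lemma 1.* A third vertex is a base neighbor of both $u$ and $v$ with probability $\pi r^2\alpha(s)$, of exactly one with probability $2\pi r^2(1-\alpha(s))$, and otherwise of none. It is then a common neighbor with probability $1$, $p$, and $p^2$, respectively. This sums to $\theta(s)$. These events are independent over the third vertices and do not involve the pair $\{u,v\}$. The distance has density $2\pi r^2s$ on $[0,2]$, which gives eq. (1). ∎

For the next two proofs, let $\mu(s)$ and $\sigma(s)^2$ be the mean and the variance of $X_s$. Then
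$$\mu(s)=\mu(2)+g\,\alpha(s)\quad\text{with}\quad g=(n-2)\pi r^2(1-p)^2=\Theta(k).$$
Since $\theta\le1/2$, we have $\sigma^2=\Theta(k+np^2)$ and $\sigma(s)=O(\sigma)$ for all $s$. Also, $np^2=\Theta(\nu^2k^2/\ln n)$.

*Proof of Theorem 1.* We refer to the three terms of eq. (1). The first is non-decreasing in $t$, and the third is non-increasing.

**Case $\nu^*=0$.** Here, $\sigma^2=o(g^2/\ln n)$. Take $t=\mu(1)$. The first two terms vanish by Chebyshev's inequality and dominated convergence. The third is $n^{-\omega(1)}$ by Bernstein's inequality, as $f\le n$.

In the remaining cases, $np^2=\omega(k)$ and $k=O(\sqrt{n\ln n})$. Hence, $r\to0$, and uniformly in $s$,
$$\sigma(s)^2\sim np^2(1-p^2)=\omega(\ln n),\qquad\sigma(s)\sqrt{\ln n}\sim\nu g.$$

**Case $0<\nu^*<\infty$.** Let $t=\mu(2)+\tau g$ for a fixed $\tau>0$. As $\sigma(s)=o(g)$, the first term tends to
$$\psi(\tau)=\int_0^12s\,\mathbf 1\{\alpha(s)<\tau\}\,ds,$$
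and the second tends to 0 if $\tau\ge\alpha(1)$. Since $f=n^{1/2+o(1)}$, Kolmogorov's bounds show that the third term is $n^{(1-(\tau/\nu^*)^2)/2+o(1)}$. It tends to 0 for $\tau>\nu^*$ and to $\infty$ for $\tau<\nu^*$.

The function $\psi$ is continuous and vanishes up to $\alpha(1)$. Letting $\tau$ decrease to $\max\{\nu^*,\alpha(1)\}$ gives the upper bound $\psi(\nu^*)$. For the lower bound, fix $\tau<\nu^*$. For thresholds at most $t$, the third term diverges. For thresholds above $t$, the first term is at least $\psi(\tau)-o(1)$. Letting $\tau$ increase to $\nu^*$ shows that the limit is $\psi(\nu^*)$, which is the claimed value.

**Case $\nu^*=\infty$.** Let $t=\mu(2)+\sigma(2)\sqrt{\ln n}/2$. The third term is at least $n^{1/2-1/8-o(1)}$. As $g=o(\sigma\sqrt{\ln n})$, the first term tends to 1. By monotonicity, every threshold has error at least $(1-o(1))m$. The threshold $n$ has error $m$. ∎

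*Proof of Theorem 2.* Let $h=\sigma/(g|\alpha'(1)|)=\pi\sigma/(\sqrt3g)$. The assumptions give $h=o(1/\sqrt{\ln n})$, $\sigma=\omega(\sqrt{\ln n})$, and $1/h=O(\sigma)$. Substitute $t=\mu(1)-z\sigma$ and $s=1+hy$ in eq. (1). This gives
$$\frac{\mathrm{err}_t}{2mh}=F_1(z)+pF_2(z)+F_3(z),$$
where $F_3\ge0$ comes from the third term and
$$F_1(z)=\int_{-1/h}^0s\Pr[X_s<t]\,dy,\qquad F_2(z)=\int_0^{1/h}s\Pr[X_s\ge t]\,dy.$$
The function $F_1$ is non-increasing, and $F_2$ is non-decreasing. Since $2mh\sim\pi n\sigma/(\sqrt3(1-p)^2)$, we need to show that the minimum over $z$ is asymptotic to $(1+p)\varphi(z_p)$.

We use three estimates.

1. Uniformly for $|y|=O(\sqrt{\ln n})$, we have $\mu(s)=\mu(1)-(1+o(1))\sigma y$ and $\sigma(s)\sim\sigma$.
2. For all $|y|\le1/h$, we have $|\mu(s)-\mu(1)|\ge\sigma|y|/2$. This holds as $\alpha$ is convex, $\alpha(2)=0$, and $\alpha(1)>|\alpha'(1)|/2$.
3. For $0\le x\le1/h$, Bernstein's inequality gives $\Pr[|X_s-\mu(s)|\ge x\sigma]\le2e^{-cx^2}$.

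By the last two, $F_3(z)=n^{-\omega(1)}=o(p)$ for $z=O(\sqrt{\ln n})$. Passing to subsequences, we may assume that $p$ converges.

**Case $p\to p^*>0$.** Let $\Psi(z)=\int_z^\infty Q=\varphi(z)-zQ(z)$. For fixed $z$, the central limit theorem and dominated convergence give $F_1(z)\to\Psi(z)$ and $F_2(z)\to\Psi(-z)$. By monotonicity, the convergence is locally uniform. Since $\Psi(z)\to\infty$ as $z\to-\infty$, monotonicity also confines the minimizers to a bounded interval.

So the minimum tends to $\min_z(\Psi(z)+p^*\Psi(-z))$. This convex function has derivative $-Q(z)+p^*(1-Q(z))$, which vanishes at $z_{p^*}$. Its value there is $(1+p^*)\varphi(z_{p^*})$.

**Case $p\to0$.** Let $\zeta=\sqrt{2\ln(1/p)}\le2\sqrt{\ln n}$. Then $(1+p)\varphi(z_p)\sim z_pQ(z_p)\sim p\zeta$. We claim that, for fixed $\gamma>0$ and $z=\gamma\zeta$,
$$F_1(z)=p^{\gamma^2+o(1)}\quad\text{and}\quad F_2(z)\sim\gamma\zeta.$$

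By Kolmogorov's bounds, both $\Pr[X_1<t]$ and $\Pr[X_{1-h}<t]$ are $p^{\gamma^2+o(1)}$. As $X_s$ is stochastically decreasing in $s$, the range $y\in[-1,0]$ gives the lower bound on $F_1$. Likewise, for any constant $A$, the range $[-A\zeta,0]$ contributes at most $p^{\gamma^2+o(1)}$. For large $A$, the rest contributes $O(p^{\gamma^2})$ by estimates 2 and 3.

For $F_2$, fix $\varepsilon\in(0,1)$. On $[0,(1-\varepsilon)z]$, the integrand tends to 1 uniformly. Up to $(1+\varepsilon)z$, it is at most $1+o(1)$. Beyond that point, $t-\mu(s)\ge c_\varepsilon\sigma y$, by estimate 1 for $y\le4z$ and by estimate 2 otherwise. By estimate 3, this range contributes $o(1)$. The claim follows.

Thus, $z=(1+\varepsilon)\zeta$ has value $(1+\varepsilon+o(1))p\zeta$. Every $z\le(1-\varepsilon)\zeta$ has $F_1(z)=\omega(p\zeta)$. Every larger $z$ has $pF_2(z)\ge(1-\varepsilon-o(1))p\zeta$. Letting $\varepsilon\to0$ concludes this case.

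The order of magnitude follows from $\varphi(z_p)=\Theta(p\sqrt{\ln(1/p)})$. ∎

*Proof of Theorem 3.* Fix $u$ and $v$, and let $\eta=\pi/(8k)<1$. Consider the operation that moves $u$ by $\eta$ directly away from $v$. Let $\mathcal P$ be the set of placements in which the distance of $u$ and $v$ is in $(1-\eta,1]$ and the operation changes no base adjacency except that of $\{u,v\}$.

The symmetric difference of two unit disks at distance $\eta$ has area at most $4\eta$. A third vertex lies in it with probability at most $4\eta r^2=1/(2n)$. Hence,
$$\Pr[\mathcal P]\ge\tfrac12\pi r^2(2\eta-\eta^2)\ge\pi/(16n).$$
The operation is injective on $\mathcal P$. Polar coordinates around $v$ show that it does not decrease measure.

Fix the overlay edges on all other pairs. A placement in $\mathcal P$ yields the same mixed graph as its image does when $\{u,v\}$ is an overlay edge. The pair is a base edge in the first case but not in the second. Let $q$ be the probability that the classifier labels it as base on this graph. Then the pair is misclassified with probability at least
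$$\mathbb E[\mathbf 1_{\mathcal P}(1-q)]+p\,\mathbb E[\mathbf 1_{\mathcal P}\,q]\ge p\Pr[\mathcal P].$$
Summing over all pairs gives at least $\pi(n-1)p/32\ge(n-1)p/11$. ∎

*Proof of Lemma 2.* Let $\eta>0$ be a small constant, and let $\kappa=|B_0|\pi r^2$. For $s\in B_0$, let $N_s$ be the set of vertices of $B_0$ within distance 1 of $s$. For $C$ large in terms of $\eta$, Bernstein's inequality and a union bound show the following with probability at least $1-n^{-7}$, for all $s,s'\in B_0$ and $w\notin B_0$.

- (a) $|N_s\cap N_{s'}|$ is within $\eta\kappa$ of $\kappa\,\alpha(\mathrm{dist}(s,s'))$, including for $s=s'$.
- (b) $|\Gamma(w)\cap N_s|$ is within $\eta\kappa$ of $\kappa\,(p+(1-p)\alpha(\mathrm{dist}(w,s)))$.
- (c) At least $\eta^2\kappa/2$ vertices of $B_0$ are within distance $\eta$ of $s$. At most $5\eta\kappa$ have a distance in $[1-\eta,1+\eta]$ from $s$.
- (d) Each of $x_u$, $x_u+(0.1,0)$, and $x_u+(0,0.1)$ has a vertex of $B_0$ within distance $\eta$.

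Call $s$ a *center* of $U\subseteq B_0$ if $|U\triangle N_s|\le C'\eta\kappa$, for a sufficiently large absolute constant $C'$. From $G[B_0]$, we build a family $\mathcal U$ such that every member has a center and every $s\in B_0$ is a center of some member.

**Case $\nu\le1/C$.** Let $U_s$ consist of $s$ and all vertices whose CN score with $s$ in $G[B_0]$ is at least $(|B_0|-2)\theta(1)$. For distances outside $[1-\eta,1+\eta]$, the mean score is $\Omega(\eta k)$ away from this threshold. The variance is $O(k+np^2)=O(k^2/(C\ln n))$. By Bernstein's inequality, all such pairs are on the correct side with probability at least $1-n^{-7}$. By (c), the sets $U_s$ form a suitable family.

**General case.** We enumerate small seed sets, as is common for planted cliques (see, e.g., [1]). Let $j=\lceil(2/\eta)\log_{1/p}n\rceil$. For large $C$, we have $j+7\le\eta^2\kappa/2$. For each $j$-set $Z\subseteq B_0$, let $U_Z$ be its common neighborhood in $B_0$. Let $\mathcal U$ consist of those $U_Z$ of size at least $(1-7\eta)\kappa$.

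Call a vertex *exceptional* for $Z$ if it is in $U_Z$ and at least $\eta j$ of its edges to $Z$ are not base edges. Given the positions, vertices are exceptional independently, each with probability at most $p^{\eta j}\le n^{-2}$. So some $Z$ has $j+7$ exceptional vertices with probability at most $n^j\cdot n^{-(j+7)}=n^{-7}$. Assume that this does not happen.

For $U_Z\in\mathcal U$, averaging over $Z$ gives an $s\in Z$ with
$$|U_Z\cap N_s|\ge(1-\eta)(|U_Z|-\eta\kappa).$$
Since $|N_s|\le(1+\eta)\kappa$, it follows that $|U_Z|\le(1+O(\eta))\kappa$ and that $s$ is a center.

Conversely, given $s$, use (c) to choose $Z$ within distance $\eta$ of $s$. Then $U_Z$ contains all vertices of $B_0\setminus Z$ within distance $1-\eta$ of $s$. By (a) and (c), these are at least $(1-7\eta)\kappa$ members of $N_s$. So $U_Z\in\mathcal U$, and by the bound on its size, $s$ is a center.

**Computing the coordinates.** By (a) and (b), the quantities
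$$\frac{|U\cap U'|}{\kappa}\quad\text{and}\quad\frac{|\Gamma(w)\cap U|/\kappa-p}{1-p}$$
are within $O(\eta)$ of $\alpha$ evaluated at the corresponding distances, for any choice of centers. Clip them to $[0,1]$ and apply the uniformly continuous function $\alpha^{-1}\colon[0,1]\to[0,2]$. This gives estimates $\hat d$ of $\min\{\mathrm{dist},2\}$ with error at most some $\eta'\ge\eta$, where $\eta'\to0$ as $\eta\to0$.

Choose $U_0,U_1,U_2\in\mathcal U$ such that $\hat d(u,U_0)$, $\hat d(u,U_1)$, $\hat d(u,U_2)$, and $\hat d(U_1,U_2)$ are within $3\eta'$ of $0$, $0.1$, $0.1$, and $0.1\sqrt2$, respectively. Such sets exist by (d). Fix a center of each. Let the first axis point from $u$ to the center of $U_1$, and put the center of $U_2$ in the upper half-plane. The three centers are then within $O(\eta')$ of $(0,0)$, $(0.1,0)$, and $(0,0.1)$.

If no such sets are found, or if $\hat d(w,U_0)>1.85$, let $y_0(w)=(5,0)$. Otherwise, for $i=1,2$, let the $i$-th coordinate of $y_0(w)$ be
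$$5\big(\hat d(w,U_0)^2-\hat d(w,U_i)^2+0.01\big).$$
In the latter case, all three true distances are below 2, so $|y_0(w)-x_w|=O(\eta')$. All vertices in $D$ fall into this case. For small $\eta$, eq. (2) follows. The total failure probability is at most $2n^{-7}$, and the time is polynomial in $n$ or in $n^j$, respectively. ∎

*Proof of Theorem 4.* Take $\ell,\Lambda,C_1,c_1$ from Lemma 5. Choose $\delta_0$ so small that Lemma 5 applies to all $\delta\le\delta_0$ and that $2\ell\Lambda\delta_0$ and $2C_1\delta_0$ are at most $0.01$. Starting from the identity, all motions produced by Lemma 5 are then frames. Choose $C_2\ge1$ with $c_1C_2\ge\ln(4C_1)$. Last, choose $C$ large enough for Lemma 2 and eq. (3).

**We first bound the excess.** Fix $\{u,v\}$ and consider the repaired process. Let $e_i\delta_i$ be the excess over $\delta_i$ of the error after $i$ phases. Then $e_0=0$. By Lemma 5 and the choice of $\beta_i$,
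$$e_{i+1}\le2C_1\big(e_i+p\,(4C_1)^{-(I-i)}\big).$$
Hence, $e_I\le p\sum_{i<I}2^{-(I-i)}\le p$.

**Now, we bound the error probability.** Let $\delta=\delta_I$. Condition also on $x_v$ and $y_0(v)$, which are independent of the batches, and let $s$ be the distance of $u$ and $v$. If $s>1.8$, then $|y(v)|\ge1.74$ and $|y(u)|\le0.02$, so the pair is not labeled as base.

Otherwise, $u$ and $v$ evolve as probes. Since frames preserve distances,
$$\big||y(u)-y(v)|-s\big|\le2\delta+Y\quad\text{for some }Y\ge0\text{ with }\mathbb EY^2\le4p^2\delta^2.$$
The label is independent of whether $\{u,v\}\in E_o$. By Markov's inequality, the pair is thus a misclassified edge with probability at most
$$\begin{cases}4p^2\delta^2/(1-s+\delta)^2&\text{if }s\le1,\\ p&\text{if }1<s\le1+6\delta,\\ 4p^3\delta^2/(s-1-5\delta)^2&\text{if }1+6\delta<s\le1.8.\end{cases}$$
Integrating against the density $2\pi r^2s$ gives $O(r^2p\delta)$.

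By Lemma 2, the actual and the repaired process differ with probability at most $n^{-5}$. Summing over all pairs, and using eq. (3) and $p\ge n^{-2}$, the error is
$$O(n^2r^2p\,\delta_I)+n^{-3}=O\big(np\ln(1/p)\big).$$

**Running time.** After Lemma 2, each pair takes $O(\log n)$ steps. A step consists of $O(n^2)$ evaluations of $K$ and $O(n)$ explicit two-dimensional integrals. The proof of Lemma 4 is unaffected by an additional error of $\delta/L$ in each move. As all scales are $\Omega(1/n)$, Riemann sums achieve this accuracy in polynomial time. ∎
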